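# Verified Self-Training beyond Linear Regression: An Isoperimetric Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A model retrained on its own verified outputs receives data only from inputs on which it is already nearly right. We determine the long-run effect of this selection for general Lipschitz model classes, vector responses, and covariates from a metric probability space. The governing quantity is the isoperimetric expansion of the covariate distribution at a scale set by the generation noise. If the accepted sample size exceeds the complexity of the class divided by the expansion and by the strictness of the verifier, the pass rate rises at least logistically from any initialization. The bound is uniform over all generations and needs no coverage assumption. For tight verification, its rate, its error floor, and its sample size condition are sharp up to logarithms. Below that sample size, least squares can collapse even with an oracle verifier and a perfect initial model. We also prove that every verifier-based procedure needs expansion, unless it makes exponentially many calls. For each log-concave covariate distribution, the Cheeger constant determines the number of rounds required, up to a factor of the response dimension.

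**Keywords:** Self-training, Verification, Model collapse, Isoperimetry, Round complexity.

## 1 Introduction

In verified self-training, a model generates responses, a verifier discards the inaccurate ones, and the model is refitted on the rest. Sheen and Zhou (2026) analyze this loop in linear regression with Gaussian covariates. They observe that verification also selects the covariates, because inputs with a large prediction error are almost never accepted. Their iterative upper bound assumes a small verification threshold and an initial error below the generation noise scale, where this selection is weak. They leave general models and data distributions open.

Outside that setting, selection is the main difficulty. On most inputs, the acceptance probability may be exponentially small. A nonlinear model need not extrapolate to these inputs, and each refit can add to them. This raises three questions. When does self-training reach inputs on which the initial model essentially never succeeds? Does an oracle verifier always prevent collapse? Could another use of the verifier do much better?

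All three answers depend on one geometric quantity. Let $\sigma$ be the generation noise scale, and suppose that prediction errors are $L$-Lipschitz. Inputs that the model has mastered are then at distance at least $\sigma/L$ from inputs on which it fails. The *expansion* $\gamma\le 1$ measures how much probability must lie between two sets at this distance.

Let $J(f)\in(0,1]$ be the pass rate of a model $f$ relative to that of the truth. Let $H$ be the complexity of the class, which is at most $\log|\mathcal F|$ for a finite class $\mathcal F$. Let $\theta\in(0,1)$ measure the strictness of the verifier.

**Theorem 1.1 (Informal Learning Curve).** *Suppose that the class is convex and contains the truth, and that each generation fits least squares to $N\ge CH/(\theta\gamma)$ accepted samples. Then, for every initial model and every $T$,*
$$
\mathbb E\,\frac{1-J(f_T)}{J(f_T)}\ \le\ \underbrace{e^{-c\theta\gamma T}\,\frac{1-J(f_0)}{J(f_0)}}_{\text{inherited failure}}+\underbrace{\frac{CH}{\theta\gamma N}}_{\text{accumulated sampling error}}.
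$$
*For tight verification, convexity is unnecessary, and both terms are sharp up to logarithms.*

The theorem describes a competition at the boundary of the mastered region. Inputs near the boundary are sometimes accepted, and learning them lowers the odds of failure by a fraction of order $\theta\gamma$. Refitting on a finite sample gives up a fraction of order $H/N$ of the region. When the loss exceeds the gain, the region can shrink, and the verifier supplies no data from the inputs already lost.

### 1.1 Contributions

- **Global convergence without coverage.** Theorem 3.2 covers every threshold, noise scale, response dimension, and initialization. It bounds the pass rate, the prediction risk, and the number of verifier calls. Theorem 5.1 gives the same learning curve for general generative models.

- **Collapse under an oracle verifier.** Theorem 3.3 gives a well specified model with $d$ continuous parameters whose critical sample size is $dL/\sigma$, up to logarithms. One generation needs only about $d$ samples to be accurate, but repeated generations need $L/\sigma$ times more.

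- **Limits for all procedures.** Theorem 3.4 shows that, without exponentially many calls, no procedure can cross a bottleneck in the covariate distribution or extend the mastered region by more than order $\delta/L$ per round. Here $\delta$ is the verification threshold.

### 1.2 Related Work

**Verification and model collapse.** Shumailov et al. (2024) identify the loss of distribution tails as a mechanism of collapse. Yi et al. (2026) and Sheen and Zhou (2026) show that verification stabilizes linear regression, with orthogonal and Gaussian designs respectively. We use the generator and verifier of the latter paper. Within their linear model, their bounds remain sharper than ours.

**Self-improvement and coverage.** Training on accepted samples is an EM step for the pass rate (Dayan and Hinton, 1997). For unrestricted population updates, improvement has been related to the reward variance (Štrupl et al., 2022; Ferbach et al., 2024). The multi-step finite sample bounds of Liu et al. (2026) assume that nearly every input has a pass probability at least a constant times the average. The exceptional inputs remain in their error bound. Mousavi-Hosseini and Erdogdu (2026) prove that leaving the support of a base model can take exponentially many queries. Huang et al. (2026) show, for a one-layer transformer on group composition, that a smooth range of difficulties sustains progress.

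**Expansion.** Expansion assumptions appear in the theory of pseudo-labeling (Wei et al., 2021). Closest to our work is that of Chen and Li (2026), who study self-play on an infinite theorem graph with Lipschitz pass rates. Their random-walk conjecturer gives exponential growth when the training error is below half the squared conductance. On subdivided trees, Jiang (2026) shows that this quadratic order is optimal for memoryless local curricula, and that memory gives linear order.

The idea that isoperimetry drives growth is therefore not ours. We prove that it governs ordinary self-training, with inexact accepted responses and no conjecturer. Our tolerance is linear in the expansion on every space, and we obtain lower bounds for all procedures. The access models differ, since we sample a fixed distribution and pay for rejected draws.

**Techniques.** Our complexity is the integral of Shtarkov (1987). Its use in an exponential inequality follows ideas of Zhang (2006) and Grünwald and Mehta (2019). The round lower bound reveals one hidden vector per round, as in Nemirovski (1994).

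### 1.3 Organization

Section 2 defines the model, Section 3 states the results, and Section 4 outlines the argument. Section 5 treats general generative models, and Section 6 concludes. Complete proofs are in the appendices.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|f\|_\infty=\sup_x|f(x)|$, and $t_+=\max(t,0)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Problem Setting

### 2.1 Covariates and the Model Class

Let $\mu$ be a Borel probability measure on a separable metric space $\mathcal X$, and let $f^*:\mathcal X\to\mathbb R^k$ be the true regression function. Let $\mathcal F$ be a class of measurable maps $\mathcal X\to\mathbb R^k$. The pre-trained model is an arbitrary fixed $f_0\in\mathcal F$.

**Assumption 2.1 (Lipschitz errors).** For every $f\in\mathcal F$, the map $f-f^*$ is $L$-Lipschitz.

Following the three-set form of isoperimetry in Kannan, Lovász and Simonovits (1995), define
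$$
\Psi(s):=\inf\left\{\frac{1-\mu(A)-\mu(A')}{\mu(A)\mu(A')}:\ \operatorname{dist}(A,A')\ge s,\ \mu(A)\mu(A')>0\right\},\qquad \gamma:=\min\{1,\Psi(\sigma/L)\},
$$
with $\inf\emptyset=\infty$. The definition also applies to discrete spaces.

On $\mathbb R^d$, let $h$ be the Cheeger constant of $\mu$. This is the largest number such that every Borel set $A$ has boundary measure at least $h\min\{\mu(A),1-\mu(A)\}$. For $A,A'$ as above, the monotone function $t\mapsto\mu\{\operatorname{dist}(\cdot,A)\le t\}$ has derivative at least $h\mu(A)\mu(A')$ almost everywhere on $(0,s)$. Hence
$$
\Psi(s)\ge hs\qquad\text{for all }s>0. \tag{1}
$$

### 2.2 Verified Synthetic Data

Given a model $f$, we draw $x\sim\mu$ and generate $y=f(x)+\sigma Z$ with independent $Z\sim\mathcal N(0,I_k)$. Let $\pi_f(y\mid x)$ be the corresponding conditional density. The verifier accepts when $|y-f^*(x)|\le\delta$. With $u=\delta/\sigma$ and $e_f=(f-f^*)/\sigma$, define
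$$
\kappa:=\mathbb P(\chi_k^2\le u^2),\quad \theta:=1-\frac{\mathbb P(\chi^2_{k+2}\le u^2)}{\kappa},\quad w(e):=\frac{\mathbb P(|e+Z|\le u)}{\kappa},\quad J(f):=\mathbb E_\mu\, w(e_f).
$$
Thus $f$ passes with probability $\kappa J(f)$, and $f^*$ passes with probability $\kappa$. An accepted pair has density
$$
q_f(x,y)=\frac{\pi_f(y\mid x)\,\mathbf 1\{|y-f^*(x)|\le\delta\}}{\kappa J(f)}
$$
with respect to $\mu(dx)\,dy$.

We call verification *tight* if $u^2\le(k+2)/5$. By Lemma A.1, this implies $\theta\ge4/5$. For long responses, the natural choice is $\sigma=\delta/\sqrt k$, which gives $\kappa\ge c$ and $\theta\ge c/\sqrt k$.

### 2.3 Post-Training Estimator

Generation $t+1$ samples from $f_t$ until $N\ge2$ pairs are accepted, and then takes any
$$
f_{t+1}\in\operatorname*{argmin}_{g\in\mathcal G(f_t)}\ \sum_{i=1}^N|y_i-g(x_i)|^2 .
$$
Here $\mathcal G(f)\subseteq\mathcal F$ is the search set. Ordinary self-training has $\mathcal G(f)=\mathcal F$. We assume that minimizers exist and that all selections and suprema are measurable. Let
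$$
\eta:=\min\{1,\ 3\theta/(4-2\theta)\}\ \ge\ 3\theta/4 .
$$

**Assumption 2.2 (A step toward the truth is available).** For every $f\in\mathcal F$, some $g\in\mathcal G(f)$ satisfies $\|g-(1-\eta)f-\eta f^*\|_\infty\le\epsilon\sigma$.

The assumption holds in each of the following cases.

1. *Convex class, any threshold.* Take $\mathcal G(f)=\mathcal F$, where $\mathcal F$ is convex and contains $f^*$, and $\epsilon=0$. One may also use an $\epsilon\sigma$-net of such a class.
2. *Any class, tight verification.* Take $\mathcal G(f)=\mathcal F$, where some member is uniformly within $\epsilon\sigma$ of $f^*$. Here $\eta=1$.
3. *Any class, any threshold, damped update.* Let $\mathcal F_0$ have a member uniformly within $\epsilon\sigma$ of $f^*$. Take $\mathcal F=\operatorname{conv}\mathcal F_0$ and $\mathcal G(f)=(1-\eta)f+\eta\mathcal F_0$.

The last two cases include Lipschitz neural networks of any architecture.

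We measure complexity by
$$
H:=\sup_{f\in\mathcal F}\ \log\int\sup_{g\in\mathcal G(f)}\prod_{i=1}^Nq_g(x_i,y_i)\ \prod_{i=1}^N\mu(dx_i)\,dy_i .
$$
Clearly $0\le H\le\sup_f\log|\mathcal G(f)|$. For infinite classes, suppose that $\|f-f^*\|_\infty\le D\sigma$ on $\mathcal F$, and that every search set contains a uniform $\tau\sigma$-net with at most $M_\tau$ points. Then
$$
H\le\log M_\tau+2N\tau(u+D). \tag{2}
$$
Indeed, moving $g$ to its net point changes $\log\pi_g$ by at most $\tau(u+D)$ on the acceptance region. It therefore changes $\log J(g)$ by at most the same amount.

### 2.4 Prediction Risk

We track the odds of failure, the prediction risk, and the accuracy without generation noise:
$$
V(f):=\frac{1-J(f)}{J(f)},\qquad R(f):=\mathbb E_\mu|f-f^*|^2,\qquad \operatorname{Acc}(f):=\mu\{|f-f^*|\le\delta\}.
$$

## 3 Main Results

### 3.1 One Generation

The first result needs neither of the two assumptions.

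**Proposition 3.1 (One-Generation Inequality).** *Let $\hat f$ be the model obtained from $f$ in one generation. For every $g\in\mathcal G(f)$,*
$$
\mathbb E\,\frac{J(f)}{J(\hat f)}\ \le\ e^{H/N}\ \mathbb E_{q_f}\frac{\pi_f}{\pi_g}.
$$

The cost of estimation is multiplicative and does not depend on $J(f)$. For this reason, the sample size condition below does not depend on the initialization.

### 3.2 Regime I: Large Accepted Samples

**Theorem 3.2 (Global Convergence).** *Suppose that Assumptions 2.1 and 2.2 hold and that $\gamma>0$. Let*
$$
\rho:=\frac{\eta\gamma}{160},\qquad \zeta:=\frac HN+\frac{3\epsilon^2}{\eta}.
$$
*If $\zeta\le\rho$, then, for every $f_0\in\mathcal F$ and $T\ge0$,*
$$
\mathbb E\,V(f_T)\ \le\ e^{-\rho T}V(f_0)+\frac{2\zeta}{\rho}. \tag{3}
$$
*The expected number of verifier calls in the first $T$ generations is at most $(N/\kappa)(3T+2V(f_0)/\rho)$. If (1) holds with $h>0$, then also*
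$$
\mathbb E\,R(f_T)\ \le\ 8\left(\frac{\sigma^2}{\theta}+\frac{L^2}{h^2}\right)\left(e^{-\rho T}V(f_0)+\frac{2\zeta}{\rho}\right).
$$

By Jensen's inequality, $\mathbb EJ(f_T)\ge(1+2\zeta/\rho+V(f_0)e^{-\rho T})^{-1}$, which is a logistic curve in $T$. The initial model enters only through its average pass rate. It may be accurate on one percent of the inputs and have an exponentially small acceptance probability on nearly all the others.

### 3.3 Regime II: Small Accepted Samples

Let $k=d$ and $M\ge\log(4N+4)$. Let the $d$ coordinates of $x$ be independent standard exponential variables conditioned on $[0,M]$. Take $f^*=0$ and the ReLU class
$$
\mathcal F=\Big\{x\mapsto\big(\varsigma_jL(x_j-s_j)_+\big)_{j=1}^d:\ s\in[0,M]^d,\ \varsigma\in\{\pm1\}^d\Big\}.
$$
This class contains $f^*$ and satisfies Assumption 2.1.

**Theorem 3.3 (Collapse under an Oracle Verifier).** *Suppose that $\chi:=(\sigma/L)\sqrt{8\log(2N)/\theta}\le1/2$, and let $\lambda:=1-\chi-1/(N+1)$. For every $f_0\in\mathcal F$, every choice among least squares minimizers, and every $T\ge1$, ordinary self-training satisfies*
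$$
\mathbb E\,J(f_T)\le\exp\left\{-\frac14\left[\lambda^T\big(1-J(f_0)\big)+(1-\lambda^T)\frac{d}{1+(N+1)\chi}\right]\right\}.
$$

To compare the two regimes, take tight verification and $N\ge L/\sigma$. Appendix C shows that in this example
$$
\gamma\ge\frac{\sigma}{5L},\qquad H\le Cd\log(NdML/\sigma). \tag{4}
$$
Theorem 3.2 therefore gives a limiting pass rate near one when $N\gg(dL/\sigma)\log(NdML/\sigma)$. On the other hand, Theorem 3.3 gives, even for $f_0=f^*$,
$$
\limsup_{T\to\infty}\mathbb EJ(f_T)\le\exp\left(-\frac{c\,dL}{\sigma N\sqrt{\log N}}\right).
$$
Moreover, $1-\lambda\le C\gamma\sqrt{\log N}$. Hence the rate, the floor, and the sample size condition of Theorem 3.2 are all sharp up to logarithms.

The collapse is cumulative. Starting from $f^*$, Proposition 3.1 gives $\mathbb E[1/J(f_1)]\le e^{H/N}$. Up to logarithms, throughout $d\ll N\ll dL/\sigma$ one generation is nearly harmless, while the long-run pass rate is nearly zero. The bound is uniform over tight thresholds, so a stricter verifier does not prevent this collapse.

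### 3.4 Limits for Arbitrary Procedures

A *$T$-round procedure* knows $\mu$ and $\mathcal F$. In each round it submits at most $Q$ pairs $(x,y)$, chosen by any randomized rule from the verdicts of earlier rounds. It then outputs an arbitrary function $\hat f$. Self-training has this form except on an event of small probability: submit $Q$ candidates per round, with $Q$ a large multiple of the expected total number of calls, and keep the first $N$ accepted.

For a nonempty Borel set $A$, an integer $n\ge1$, and $\ell:=4\delta/L$, let $\mathcal F_{A,n}$ consist of the maps
$$
f_v(x)=2\delta\sum_{j=1}^nv_j\,\min\left\{1,\Big(\frac{\operatorname{dist}(x,A)}{\ell}-j+1\Big)_+\right\},\qquad v_j\in\mathbb R^k,\ |v_j|\le1 .
$$
This class is convex, and its members are $(L/2)$-Lipschitz. Both assumptions therefore hold for every $f^*\in\mathcal F_{A,n}$, with $\epsilon=0$. The model $f_0=0$ is exact on $A$, so $J(f_0)\ge\mu(A)$.

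**Theorem 3.4 (Speed Limit and Bottlenecks).** *Let $f^*=f_v$, where $v_1,\dots,v_n$ are independent and uniform on the unit ball.*

*(a) Every $T$-round procedure with $T<n$ satisfies*
$$
\mathbb E\operatorname{Acc}(\hat f)\le\mu\{\operatorname{dist}(x,A)<(T+1)\ell\}+(TQ+1)2^{-k}.
$$

*(b) Suppose that $\operatorname{dist}(A,A')\ge\ell$, and let $\beta=1-\mu(A)-\mu(A')$. Every adaptive procedure that makes at most $Q$ calls in total, at covariates chosen among $Q$ independent draws from $\mu$, satisfies*
$$
\mathbb E[1-\operatorname{Acc}(\hat f)]\ge\mu(A')\big(1-Q\beta-(Q+1)2^{-k}\big).
$$

By part (b), halving the error $\mu(A')$ requires $Q+1\ge c\min\{2^k,1/\beta\}$. Applied to sets that nearly attain $\Psi(4\delta/L)$, this shows that the dependence on inverse expansion belongs to the problem and not only to least squares.

**Corollary 3.5 (Round Complexity for Log-Concave Covariates).** *Let $\mu$ have a log-concave density on $\mathbb R^d$ and Cheeger constant $h$. Suppose that $\Lambda:=L/(h\delta)\ge1$, and take $\sigma=\delta/\sqrt k$.*

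*(a) Let Assumptions 2.1 and 2.2 hold with $\epsilon=0$, and let $0<\beta\le1/2$. If*
$$
N\ge \frac{Ck\Lambda(1+H)}{\beta},\qquad T\ge Ck\Lambda\log\frac1{\beta J(f_0)},
$$
*then $\mathbb E\operatorname{Acc}(f_T)\ge1-\beta$. The expected number of calls is at most $CNT/J(f_0)$.*

*(b) There is a class $\mathcal F_{A,n}$ with $J(f_0)\ge1/2$ and $H\le Ck\Lambda\log(Nk\Lambda)$ for which the following holds. Every $T$-round procedure with $T+1\le c\Lambda$ and $TQ+1\le c2^k$ has $\mathbb E\operatorname{Acc}(\hat f)\le1-c$ for some $f^*$ in the class.*

For example, let $\mu$ be standard Gaussian, let $A$ be a half-space of mass $0.01$, and take $L/\delta=n=k$. Ordinary self-training on $\mathcal F_{A,n}$ reaches expected accuracy $0.99$ with $\operatorname{poly}(k)$ calls. For large $k$, Theorem 3.4(a) keeps every procedure with at most $ck$ rounds below accuracy $0.03$, unless its budget is of order $2^k$.

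## 4 Proof Sketch of the Main Results

**Step 1: Compare with a fixed model.** Least squares maximizes the likelihood $\prod_i\pi_g$, whereas the normalized density of the accepted sample is $\prod_iq_g$. They differ by the factor $(\kappa J(g))^N$. A large likelihood therefore forces a large pass rate, up to the factor $e^H$.

**Step 2: Measure the gain.** Let $W(x)=w(e_f(x))$ and $B=\mathbb E_\mu[W(1-W)]$. The quantity $B$ measures the inputs on which the model is partly successful. The comparison model in Assumption 2.2 reduces $1/J$ by the fraction $\eta B/(4J)$.

**Step 3: Apply isoperimetry.** The sets where $W$ is near one and near zero are at distance at least $\sigma/L$. Expansion places mass between them, which gives $B\ge\gamma J(1-J)/20$. The resulting recursion is linear in $V$.

**Step 4: Establish the converses.** In the ReLU example, least squares always places each kink below the largest accepted value of its coordinate. Sampling pulls the kink inward, while generation noise moves it outward by only about $\sigma/L$. For arbitrary procedures, a query beyond the known region must guess a fresh vector in $\mathbb R^k$.

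## 5 General Generative Models

Steps 1 and 3 do not use Gaussian noise. Let $\Pi$ be a finite class of conditional densities $\pi(y\mid x)$ on any response space, and let the verifier accept an arbitrary measurable set of pairs. Let $W_\pi(x)$ be the pass probability at $x$, and put $J(\pi)=\mathbb E_\mu W_\pi$ and $V=1/J-1$. Each generation maximizes the likelihood of $N\ge2$ accepted pairs over $\Pi$.

**Theorem 5.1 (General Verified Self-Training).** *Suppose that, for some $s>0$ and $\epsilon\ge0$, every $\pi\in\Pi$ satisfies two conditions.*

1. *Some $\pi'\in\Pi$ has $W_\pi(x)\pi'(y\mid x)\ge e^{-\epsilon}\pi(y\mid x)$ on all accepted pairs.*
2. *We have $|W_\pi(x)-W_\pi(x')|<2/3$ whenever $\operatorname{dist}(x,x')<s$.*

*Let $\rho=\min\{1,\Psi(s)\}/40>0$ and $\zeta=\epsilon+N^{-1}\log|\Pi|$. If $\zeta\le\rho$, then (3) holds from every initial model with positive pass rate.*

For discrete responses with a unique correct answer, the first condition holds as soon as one model gives that answer with probability at least $e^{-\epsilon}$ at every input.

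## 6 Conclusion

For Lipschitz model classes, the worst-case behavior of verified self-training is governed by the expansion of the covariate distribution. Expansion sets the speed of improvement, the long-run error, and the sample size below which an oracle verifier can fail to prevent collapse.

Two gaps remain for long responses. The round bounds in Corollary 3.5 differ by a factor of $k$. On general spaces, the sufficient and necessary conditions measure expansion at scales that differ by a factor of order $\sqrt k$. We have also assumed exact optimization and an exact verifier.

## References

- Bobkov, S. and Houdré, C. (1997). Isoperimetric constants for product probability measures. *Ann. Probab.* 25.
- Chen, T. and Li, Z. (2026). A theoretical framework for self-play theorem proving algorithms. arXiv:2606.01861.
- Dayan, P. and Hinton, G. (1997). Using expectation-maximization for reinforcement learning. *Neural Comput.* 9.
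- Ferbach, D., Bertrand, Q., Bose, A. J. and Gidel, G. (2024). Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499.
- Grünwald, P. and Mehta, N. (2019). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*.
- Huang, Y. et al. (2026). On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872.
- Jiang, Y. (2026). Can self-play keep improving itself? One step of memory raises its error tolerance. arXiv:2611.40652.
- Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.
- Liu, C., Dong, Y., Shen, Y. and Lei, Q. (2026). A task-centric theory for iterative self-improvement with easy-to-hard curricula. arXiv:2602.10014.
- Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177.
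- Mousavi-Hosseini, A. and Erdogdu, M. A. (2026). Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.
- Sheen, H. and Zhou, H. H. (2026). Statistical analysis of synthetic data with verification: A linear regression framework. arXiv:2610.40254.
- Shtarkov, Y. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- Shumailov, I. et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Štrupl, M. et al. (2022). Reward-weighted regression converges to a global optimum. *AAAI*.
- Wei, C., Shen, K., Chen, Y. and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- Yi, B., Liu, Q., Cheng, Y. and Xu, H. (2026). Escaping model collapse via synthetic data verification: Near-term improvements and long-term convergence. *ICLR*.
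- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

## Appendix A: Acceptance Probabilities and Isoperimetric Tools

**Lemma A.1 (Acceptance curve).** *We have $w(e)=\exp\{-\omega(|e|^2/2)\}$, where $\omega$ is convex, $\omega(0)=0$, and $\theta\le\omega'\le1$. The function $w$ is $\exp(-1/2)$-Lipschitz. Moreover, $\theta\ge1-u^2/(k+2)$. If $u^2=k$, then $\kappa\ge c$ and $\theta\ge c/\sqrt k$.*

For $k=1$, the convexity of $\omega$ is equivalent to a monotonicity lemma of Sheen and Zhou (2026).

*Proof.* Let $z=u^2/2$ and $P_j=\mathbb P(\chi^2_{k+2j}\le u^2)$. The incomplete gamma series gives
$$
P_j=\sum_{i\ge j}p_i,\qquad p_i=\frac{\exp(-z)\,z^{k/2+i}}{\Gamma(k/2+i+1)}.
$$
The ratio $p_{i+1}/p_i=z/(k/2+i+1)$ decreases in $i$, so $P_j/p_j$ decreases in $j$. Hence $\theta_j:=p_j/P_j=1-P_{j+1}/P_j$ increases from $\theta_0=\theta$ and is at most one.

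With $t=|e|^2/2$, the Poisson mixture formula for the noncentral chi-square law gives
$$
\kappa w(e)=\exp(-t)\sum_jP_j\frac{t^j}{j!},\qquad \omega'(t)=\frac{\sum_j\theta_jP_jt^j/j!}{\sum_jP_jt^j/j!}.
$$
The weights have a monotone likelihood ratio in $t$. Thus $\omega'$ is nondecreasing and takes values in $[\theta,1]$.

Let $U=-\log w\ge0$. The function $|e|^2/2-U(e)$ is a log-Laplace transform, so $\nabla^2U\preceq I$. It follows that $0\le U(e-\nabla U(e))\le U(e)-|\nabla U(e)|^2/2$. Therefore $|\nabla w|\le\sqrt{2U}\exp(-U)\le\exp(-1/2)$.

Finally, $P_1/P_0\le p_1/p_0=u^2/(k+2)$. If $u^2=k$, Stirling's formula gives $\theta\ge p_0\ge c/\sqrt k$. In that case $\kappa$ is positive for each $k$ and tends to $1/2$, so $\kappa\ge c$. ∎

**Lemma A.2 (Mass of partly successful inputs).** *Let $W:\mathcal X\to[0,1]$ be measurable, with $|W(x)-W(x')|<2/3$ whenever $\operatorname{dist}(x,x')<s$. Put $J=\mathbb E_\mu W$ and $B=\mathbb E_\mu[W(1-W)]$. Then*
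$$
B\ge\tfrac1{20}\min\{1,\Psi(s)\}\,J(1-J).
$$

*Proof.* Let $\gamma_s=\min\{1,\Psi(s)\}$, which we may assume is positive. The sets $A=\{W\ge5/6\}$ and $A'=\{W\le1/6\}$ are at distance at least $s$. Outside their union, $W(1-W)\ge5/36$. Hence $\gamma_s\mu(A)\mu(A')\le36B/5$.

We have $W\le6W(1-W)$ outside $A$, and $1-W\le6W(1-W)$ outside $A'$. For independent $x,x'\sim\mu$, it follows that
$$
J(1-J)=\mathbb E[W(x)(1-W(x'))]\le12B+\mu(A)\mu(A')\le20B/\gamma_s. \qquad∎
$$

**Lemma A.3 (Tails of Lipschitz functions).** *Suppose that (1) holds, $\varphi:\mathcal X\to\mathbb R$ is $L$-Lipschitz, and $\mu(\varphi\le r)>0$. Then, for $t\ge0$,*
$$
\mu(\varphi>r+t)\le\exp(-ht/L)\,\frac{\mu(\varphi>r)}{\mu(\varphi\le r)}.
$$

*Proof.* Let $S(a)=\mu(\varphi>a)$ and $O=S/(1-S)$. For $a\ge r$ and $\Delta>0$, apply (1) to $\{\varphi\le a\}$ and $\{\varphi>a+\Delta\}$ to obtain
$$
S(a)-S(a+\Delta)\ge(h\Delta/L)\,(1-S(a))\,S(a+\Delta).
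$$
Dividing by $(1-S(a))(1-S(a+\Delta))$ gives $O(a)\ge(1+h\Delta/L)\,O(a+\Delta)$. Iterate with $\Delta=t/m$, let $m\to\infty$, and use $S\le O$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Proposition 3.1

The accepted pairs $z_i=(x_i,y_i)$ are independent with density $q_f$. Define
$$
\mathcal L(g)=\prod_{i=1}^N\frac{\pi_g(y_i\mid x_i)}{\pi_f(y_i\mid x_i)},\qquad Y=\sup_{g'\in\mathcal G(f)}\prod_{i=1}^N\frac{q_{g'}(z_i)}{q_f(z_i)}.
$$
The definition of $H$ gives $\mathbb EY\le e^H$. Least squares maximizes $\mathcal L$, so
$$
Y\ge\left(\frac{J(f)}{J(\hat f)}\right)^N\mathcal L(\hat f)\ge\left(\frac{J(f)}{J(\hat f)}\right)^N\mathcal L(g).
$$
By the Cauchy–Schwarz inequality and independence,
$$
\mathbb E\left(\frac{J(f)}{J(\hat f)}\right)^{N/2}\le(\mathbb EY)^{1/2}\big(\mathbb E\,\mathcal L(g)^{-1}\big)^{1/2}\le e^{H/2}\left(\mathbb E_{q_f}\frac{\pi_f}{\pi_g}\right)^{N/2}.
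$$
Since $N\ge2$, Jensen's inequality completes the proof. ∎

### B.2 Gain from a Step toward the Truth

**Lemma B.1.** *Let $f\in\mathcal F$, let $g$ be as in Assumption 2.2, and put $W=w(e_f)$ and $B=\mathbb E_\mu[W(1-W)]$. Then*
$$
\mathbb E_{q_f}\frac{\pi_f}{\pi_g}\le\exp(3\epsilon^2/\eta)\left(1-\frac{\eta B}{4J(f)}\right).
$$

*Proof.* Write $e=e_f(x)$ and $v=(f(x)-g(x))/\sigma=\eta e+b$, where $|b|\le\epsilon$. Completing the square gives $\pi_f^2/\pi_g=\exp(|v|^2)\,\pi_{2f-g}$. Integrating over the acceptance region, we obtain
$$
\mathbb E_{q_f}\frac{\pi_f}{\pi_g}=\frac{\mathbb E_\mu[w(e+v)\exp(|v|^2)]}{J(f)}. \tag{5}
$$

Let $\vartheta=\omega'(|e|^2/2)\in[\theta,1]$. By the convexity of $\omega$,
$$
\begin{aligned}
\log\frac{w(e+v)}{w(e)}+|v|^2&\le-\vartheta\, e^\top v+(1-\vartheta/2)|v|^2\\
&=-\eta|e|^2\Big[\vartheta-\frac{(2-\vartheta)\eta}2\Big]+\big[(2-\vartheta)\eta-\vartheta\big]e^\top b+(1-\vartheta/2)|b|^2 .
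\end{aligned}
$$
The definition of $\eta$ gives $0\le(2-\vartheta)\eta\le3\theta/2\le3\vartheta/2$. Using $|e|\epsilon\le\eta|e|^2/8+2\epsilon^2/\eta$, we bound the last display by
$$
-\frac{\eta\vartheta|e|^2}4+\vartheta|e|\epsilon+\epsilon^2\le-\frac{\eta\vartheta|e|^2}8+\frac{3\epsilon^2}\eta .
$$
Convexity and $\omega(0)=0$ also give $\vartheta|e|^2/2\ge-\log W$. Hence
$$
w(e+v)\exp(|v|^2)\le\exp(3\epsilon^2/\eta)\,W^{1+\eta/4}\le\exp(3\epsilon^2/\eta)\,W\Big(1-\frac\eta4(1-W)\Big).
$$
Substituting into (5) proves the lemma. ∎

### B.3 Proof of Theorem 3.2

**Pass rate.** By Lemma A.1 and Assumption 2.1, $W=w(e_f)$ varies by at most $\exp(-1/2)<2/3$ over distances below $\sigma/L$. Lemma A.2 therefore gives $B\ge\gamma J(f)(1-J(f))/20$. Combining this with Proposition 3.1 and Lemma B.1, conditionally on the first $t$ generations, we obtain
$$
\mathbb E_t[1+V(f_{t+1})]\le e^\zeta\,\frac{1-2\rho(1-J(f_t))}{J(f_t)}=e^\zeta\big(1+(1-2\rho)V(f_t)\big). \tag{6}
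$$
Since $\zeta\le\rho$, it follows that $\mathbb EV(f_{t+1})\le e^{-\rho}\,\mathbb EV(f_t)+e^\zeta-1$. The function $(e^x-1)/x$ is increasing, so
$$
\frac{e^\zeta-1}{1-e^{-\rho}}\le\frac{e^\rho\zeta}{\rho}\le\frac{2\zeta}\rho .
$$
Iterating the recursion proves (3).

**Verifier calls.** Given $f_t$, the next generation uses $(N/\kappa)(1+V(f_t))$ calls in expectation. Sum (3) over $t<T$, and use $\zeta\le\rho$ and $(1-e^{-\rho})^{-1}\le2/\rho$.

**Prediction risk.** Fix $f\in\mathcal F$, and write $\varphi=|f-f^*|$, $J=J(f)$, and $V=V(f)$. Choose $r$ so that $w(e)=J/2$ when $|e|=r/\sigma$. Then $1-J\ge(1-J/2)\,\mu(\varphi>r)$, which gives $\mu(\varphi>r)/\mu(\varphi\le r)\le2V$. By Lemma A.3,
$$
\mathbb E_\mu(\varphi-r)_+^2\le\int_0^\infty 2t\cdot2V\exp(-ht/L)\,dt=\frac{4VL^2}{h^2}.
$$
Since $\omega(t)\ge\theta t$ and $\log(1/a)\le(1-a)/a$, we also have
$$
\min(\varphi,r)^2\le\frac{2\sigma^2}\theta\log\frac1{\max(W,J/2)}\le\frac{4\sigma^2(1-W)}{\theta J}.
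$$
The right side has mean $4\sigma^2V/\theta$. Because $\varphi=\min(\varphi,r)+(\varphi-r)_+$, we obtain $R(f)\le8(\sigma^2/\theta+L^2/h^2)V(f)$. The claim now follows from (3). ∎

### B.4 Proof of Theorem 5.1

Let $\pi$ be the current model, and let $q_\pi$ be the density of an accepted pair. A model with zero pass rate almost surely has zero likelihood, while $\pi$ has positive likelihood. Such models can therefore be discarded, and the proof of Proposition 3.1 applies with $H\le\log|\Pi|$. The two conditions and Lemma A.2 give
$$
\mathbb E_{q_\pi}\frac\pi{\pi'}\le e^\epsilon\,\frac{\mathbb E_\mu W_\pi^2}{J(\pi)}\le e^\epsilon\big(1-2\rho(1-J(\pi))\big).
$$
This yields (6), and hence (3). ∎

## Appendix C: Proof of Theorem 3.3

Condition on the past, let $s$ be the current vector of kinks, and let $s'$ be the next one. Put $b_j=\exp(-s_j)$, $b_j'=\exp(-s_j')$, and $\alpha=\sigma/(L\sqrt\theta)$.

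**Step 1: Locate the new kinks.** The squared loss separates across coordinates. Fix $j$. Almost surely, $\max_ix_{ij}$ is positive and attained at one index, whose response $y_{ij}$ is nonzero. A kink at or above this maximum gives fitted values that are all zero. A kink slightly below it, with the sign of that response, gives a strictly smaller loss. Hence every minimizer satisfies $s_j'\le\max_ix_{ij}$, or equivalently
$$
b_j'\ge\min_i\exp(-x_{ij}). \tag{7}
$$

**Step 2: Dominate the accepted covariates.** Let $t_j=L^2(x_j-s_j)_+^2/(2\sigma^2)$. An accepted covariate has density proportional to $\exp\{-\sum_jx_j-\omega(\sum_jt_j)\}$ on $[0,M]^d$. Let $\nu_j$ be the law on $[0,\infty)$ with density proportional to
$$
\exp(-x_j-\theta t_j)=\exp\{-x_j-(x_j-s_j)_+^2/(2\alpha^2)\}.
$$
Since $\omega'\ge\theta$, the conditional law of $x_j$ given the other coordinates has a nonincreasing likelihood ratio with respect to $\nu_j$. It is therefore stochastically smaller than $\nu_j$. By averaging, the same holds given only $x_1,\dots,x_{j-1}$.

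Sequential quantile coupling now gives $x_{ij}\le\bar x_{ij}$, where the variables $\bar x_{ij}\sim\nu_j$ are independent over both indices. By (7),
$$
b_j'\ge Z_j:=\min_i\exp(-\bar x_{ij}),
$$
and $Z_1,\dots,Z_d$ are independent.

**Step 3: Bound the drift.** Let
$$
a=\int_0^\infty\exp\{-t-t^2/(2\alpha^2)\}\,dt\le\alpha\sqrt{\pi/2}\le\chi/2,
$$
and let $O$ have density proportional to this integrand. Then $O$ is stochastically smaller than $\alpha|G|$ for a standard normal $G$. Let $\Upsilon$ be independent of $O$ and uniform on $[b_j(1-a),1]$.

The variable $\exp(-\bar x_{ij})$ has the law of the variable that equals $\Upsilon$ if $\Upsilon\ge b_j$ and $b_j\exp(-O)$ otherwise. In both cases, this variable is at least $\Upsilon-b_jO$. For $N$ independent copies,
$$
\mathbb E\min_i\Upsilon_i\ge b_j(1-a)+\frac{1-b_j}{N+1},\qquad \mathbb E\max_iO_i\le\alpha\sqrt{2\log(2N)}=\frac\chi2 .
$$
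Consequently, $\mathbb EZ_j\ge m(b_j)$, where $m(b):=\lambda b+1/(N+1)$.

**Step 4: Iterate.** The map $m$ is affine, nondecreasing, and maps $[0,1]$ into itself. For any map $\psi$ with these properties, Steps 2 and 3 give
$$
\mathbb E\prod_j\big(1-\psi(b_j')\big)\le\prod_j\big(1-\psi(\mathbb EZ_j)\big)\le\prod_j\big(1-\psi(m(b_j))\big). \tag{8}
$$
Since $\omega(t)\ge\theta t$, we also have
$$
J(f)\le\prod_j\frac{1-b_j+ab_j}{1-\exp(-M)}\le\prod_j\frac{1-b_j/2}{1-\exp(-M)} .
$$

Apply (8) $T$ times, starting with $\psi(b)=b/2$. If $b_{0,j}$ are the initial values, the $T$-fold iterates of $m$ are
$$
m_j=\lambda^Tb_{0,j}+\frac{1-\lambda^T}{1+(N+1)\chi}\ \ge\ \frac1{N+1}\ \ge\ 4\exp(-M).
$$
Therefore
$$
\mathbb EJ(f_T)\le\prod_j\frac{1-m_j/2}{1-\exp(-M)}\le\prod_j\Big(1-\frac{m_j}4\Big)\le\exp\Big(-\frac14\sum_jm_j\Big).
$$
The model $f_0$ is exact unless some coordinate exceeds its kink. A union bound gives $\sum_jb_{0,j}\ge1-J(f_0)$, which proves the theorem. ∎

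**Proof of (4).** We use two results of Bobkov and Houdré (1997). A law on an interval with density $p$ and distribution function $F$ has Cheeger constant $\operatorname{ess\,inf}\,p/\min(F,1-F)$. Taking products loses at most a factor $2\sqrt6$. Our marginal satisfies $p\ge1-F$, so $h\ge1/5$, and (1) gives the bound on $\gamma$.

For $H$, apply (2) with $D=LM\sqrt d/\sigma\ge u$ and $\tau=1/(ND)$. A grid on the kinks gives $M_\tau\le(4+2D/\tau)^d$. ∎

## Appendix D: Proofs for Arbitrary Procedures

### D.1 Proof of Theorem 3.4

Fix the internal randomness of the procedure. We use two properties of $f_v$, for $1\le t\le n$.

- If $\operatorname{dist}(x,A)<t\ell$, then $f_v(x)$ depends only on $v_1,\dots,v_t$.
- If $\operatorname{dist}(x,A)\ge t\ell$, then $f_v(x)$ equals $2\delta v_t$ plus a function of the other vectors. Given those vectors, it is uniform on a ball of radius $2\delta$. It lies within $\delta$ of any fixed $y$ with probability at most $2^{-k}$.

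(a) Consider a modified verifier that, in round $t$, rejects every query with $\operatorname{dist}(x,A)\ge t\ell$ and answers the others truthfully. By the first property and induction, the modified transcript through round $t$ depends only on $v_1,\dots,v_t$. The queries in round $t$ therefore depend only on $v_1,\dots,v_{t-1}$.

By the second property, each forced rejection is false with probability at most $2^{-k}$. If none is false, the true and modified runs coincide. They thus differ with probability at most $TQ2^{-k}$.

The modified output depends only on $v_1,\dots,v_T$. At each $x$ with $\operatorname{dist}(x,A)\ge(T+1)\ell$, it is accurate with probability at most $2^{-k}$. Integrating over $x$ proves (a).

(b) Let the modified verifier answer truthfully on $A$, where $f_v=0$, and reject elsewhere. The modified run is independent of $v$. With probability at least $1-Q\beta$, all draws lie in $A\cup A'$. By the second property with $t=1$, the probability of some false rejection on $A'$ is at most $Q2^{-k}$. At each $x\in A'$, the modified output is accurate with probability at most $2^{-k}$. Adding the three bounds and integrating over $A'$ proves (b). ∎

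### D.2 Proof of Corollary 3.5

(a) Lemma A.1 gives $\kappa\ge c$ and $\eta\ge c/\sqrt k$, while (1) gives $\gamma\ge1/(\Lambda\sqrt k)$. Hence $\rho\ge c/(k\Lambda)$. Wherever $|f-f^*|>\delta$, we have $w(e_f)\le\exp(-\theta k/2)\le1-c$. It follows that $1-\operatorname{Acc}(f)\le CV(f)$. Both claims now follow from Theorem 3.2.

(b) Milman (2009) proves that, for log-concave $\mu$,
$$
\sup\{\mathbb E_\mu|\varphi-\mathbb E_\mu\varphi|:\ \varphi\text{ is }1\text{-Lipschitz}\}\ge c/h .
$$
Take a nearly extremal $\varphi$, subtract a median, and change its sign if necessary. Then $A=\{\varphi\le0\}$ has mass at least $1/2$, and $\mathbb E_\mu\varphi_+\ge c/h$.

The function $\xi=\operatorname{dist}(\cdot,A)$ satisfies $\xi\ge\varphi_+$, and Lemma A.3 gives $\mathbb E_\mu\xi^2\le2/h^2$. By the Paley–Zygmund inequality, $\mu(\xi\ge c_1/h)\ge c_1$ for a universal $c_1\in(0,1)$.

Take $n=\lceil\Lambda\rceil$. If $T+1\le c_1\Lambda/4$ and $TQ+1\le c_12^k/2$, Theorem 3.4(a) bounds the expected accuracy, averaged over $v$, by $1-c_1/2$. The same bound therefore holds for some $f^*$ in the class.

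Finally, apply (2) with $D=4n\sqrt k$ and $\tau=1/(ND)$. Nets on the $n$ unit balls give $M_\tau\le(CD/\tau)^{kn}$. Hence $H\le Ckn\log(Nkn)\le Ck\Lambda\log(Nk\Lambda)$. ∎
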